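# Single-Momentum Conditioning, Gibbs States and Return to Equilibrium in Infinite Anharmonic Crystals with One Noisy Atom

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite anharmonic crystals on connected graphs of bounded degree and polynomial growth. The nearest-neighbour potentials are real-analytic, bounded below and have polynomially bounded derivatives. Either all the couplings are anharmonic, or the couplings are harmonic and isotropic and all the on-site potentials are anharmonic. We prove that a locally absolutely continuous solution of the Liouville equation with finite moments is a mixture of Gibbs states if the momentum of one atom is conditionally isotropic over a time interval. No translation invariance is needed. Consequently, every tempered pure phase, in any dimension and at any temperature, becomes mixing when a single atom is subjected to a Langevin thermostat or to energy-conserving random rotations of its momentum. For the Langevin thermostat, the relative entropy of every finite region tends to zero if the initial entropy relative to the pure phase is finite. If, in addition, the potentials are polynomial or the positions are angles, and the initial density is square integrable, the kinetic temperature of every atom relaxes with a power-law bound in time average.

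## 1. Introduction

A large mechanical system at positive temperature is expected to forget a local disturbance. For an infinite crystal, this return to equilibrium is the mixing property of its Gibbs state. Harmonic crystals owe it to the dispersion of linear waves [2, 3]. For the standard anharmonic models, such as the Fermi–Pasta–Ulam (FPU) chain or the $\varphi^4$ lattice, even the ergodicity of the infinite Hamiltonian dynamics is an open problem. This raises the question of how little external randomness suffices.

One line of work places conservative noise throughout the system. Fritz, Funaki and Lebowitz [4] showed that translation invariant stationary states of finite specific entropy, which are symmetric under exchanges of momenta, are mixtures of Gibbs states. Liverani and Olla [5] treated particles in the continuum. Another line keeps the system finite and lets the noise act on a few particles [6, 7]. For networks of oscillators, the conditions of Cuneo and Eckmann [8] require inequivalent springs or a special topology, and the condition of Cuneo, Eckmann, Hairer and Rey-Bellet [9] restricts a network with one heat bath to a chain. Lykov and Malyshev [10] asked for the minimal contact with the environment that produces ergodicity. They proved that velocity flips of one particle suffice for generic finite linear systems. We know of no earlier mixing theorem for an infinite anharmonic crystal with noise at finitely many sites.

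Our starting point is an observation of Vladimirov [1] on finite systems in which all momenta are thermostatted. The relative entropy is dissipated only through the conditional distribution of the momenta, given the positions. Away from equilibrium, this distribution cannot stay Maxwellian over a time interval, so the entropy decreases strictly. This is a form of the Barbashin–Krasovskii–LaSalle (BKL) principle. We show that the principle survives when only one momentum out of infinitely many is conditioned, and when that momentum is merely isotropic.

More precisely, under the regularity and anharmonicity assumptions of Section 2, we obtain the following results.

- Theorem 4.1 concerns the Hamiltonian dynamics alone. Among locally absolutely continuous solutions of the Liouville equation with finite moments, the isotropy of one momentum over a time interval forces a mixture of Gibbs states.
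- Theorem 5.3 shows that one noisy atom makes every tempered pure phase mixing, with absolutely continuous power spectra. For scalar displacements, occasional sign changes of one momentum are enough.
- Theorems 6.2 and 7.1 treat the Langevin thermostat. The first gives convergence of all finite marginals in a tempered pure phase, in relative entropy when the initial entropy is finite. The second gives a power-law bound in time average for the local equilibrium identities, for polynomial or periodic potentials and square integrable initial densities.

The results apply at critical points, in the presence of phase coexistence and to disordered crystals. The convergence statements concern initial states that are absolutely continuous with respect to the Gibbs state.

The main new ingredient is an algebraic argument which separates the neighbours of an atom even when they are identical. It is combined with the first two conditional moment equations for the marked momentum. Several tools are borrowed: the construction of the dynamics [11], the symmetric product of mechanical control theory [12], forward and backward martingales [13], weak convergence of Hilbert space contractions [14] (see [6, 7] for its role in heat bath problems), absolute continuity of finite-dimensional projections [15, 16], and interpolation in time [17].

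The paper is organised as follows. Section 2 specifies the crystals and their dynamics. Section 3 computes the Lie brackets generated by one atom. Section 4 characterises the Gibbs states. Section 5 establishes strict entropy dissipation and mixing. Section 6 proves convergence of the local entropies. Section 7 provides the power-law bound. Section 8 makes concluding remarks.

## 2. Anharmonic Crystals with One Noisy Atom

Let $G$ be an infinite connected graph of bounded degree with a marked vertex $0$. We write $x\sim y$ for adjacent vertices and $|x|$ for the distance to $0$. The ball $B_r=\{|x|\le r\}$ is assumed to have at most $C(1+r)^d$ vertices. Throughout, $C$ and $N$ denote constants that may change from line to line.

The atom at $x$ has mass $m_x$, position $q_x\in S$, momentum $p_x\in\mathbb R^n$ and velocity $v_x=p_x/m_x$. Here $S$ is $\mathbb R^n$ or the torus $\mathbb T^n$, whose functions are regarded as periodic functions on $\mathbb R^n$. The formal Hamiltonian is

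$$
H=\sum_x\frac{|p_x|^2}{2m_x}+V,\qquad V=\sum_xU_x(q_x)+\sum_{\{x,y\}:\,x\sim y}W_{xy}(q_y-q_x),
$$

where $W_{yx}(r)=W_{xy}(-r)$. The masses are bounded above and away from zero. The potentials are real-analytic and bounded below, and each of their partial derivatives is bounded by a polynomial, uniformly in $x,y$.

A function $F$ on $S$ is called *anharmonic* if $(e\cdot\nabla)^4F\not\equiv0$ for every nonzero $e\in\mathbb R^n$. We assume throughout that one of the following conditions holds.

- **(A1)** Every $W_{xy}$ is anharmonic.
- **(A2)** $S=\mathbb R^n$, every $U_x$ is anharmonic, and $\nabla^2W_{xy}=k_{xy}I_n$ with constants $k_{xy}\ne0$.

For $n=1$, this includes every homogeneous crystal with a nonconstant coupling of the above regularity, except the harmonic one. FPU and rotator models satisfy (A1), and the $\varphi^4$ lattice satisfies (A2).

Let $\mathcal C$ be the algebra of *test functions*. These are smooth, depend on finitely many atoms, and are polynomially bounded together with all their derivatives. The Liouville operator on $\mathcal C$ is

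$$
\mathcal A=\sum_x\mathcal A_x,\qquad \mathcal A_x=v_x\cdot\nabla_{q_x}-\nabla_{q_x}V\cdot\nabla_{p_x}.
$$

Each $\mathcal A_x$ is divergence-free and annihilates $H$.

A *state* is a probability measure on $(S\times\mathbb R^n)^G$. For finite $\Lambda\subset G$, let $H_\Lambda$ and $V_\Lambda$ collect the terms of $H$ and $V$ that involve atoms in $\Lambda$. A state is *Gibbs at temperature* $T>0$ if, for every such $\Lambda$, the conditional density of $(q_\Lambda,p_\Lambda)$ given the other atoms is proportional to $e^{-H_\Lambda/T}$. It is a *pure phase* if it is trivial on the tail $\sigma$-algebra, which is equivalent to extremality [18].

A Gibbs state $\mu$ is *tempered* if every coordinate has finite moments of all orders and $\sup_x\mu(Z_x^k)<\infty$ for all $k$, where

$$
Z_x=1+\sum_{y\sim x}|q_y-q_x|+|q_x| .
$$

The last term is omitted if $U_x$ is constant, and $Z_x=1$ on the torus. Examples are all Gibbs states on the torus, the FPU chain with independent stretches and one confined atom, and the superstable states of the $\varphi^4$ lattice [19].

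We fix a tempered Gibbs state $\mu$ at temperature $T$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $\Pi$ for conditional expectation on the tail $\sigma$-algebra.

Only the atom at $0$ is in contact with the environment. Let $\gamma,\kappa\ge0$ with $\gamma+\kappa>0$. The state process $X=(q,p)$ satisfies

$$
\dot q_x=v_x,\qquad dp_x=-\nabla_{q_x}V\,dt+\mathbf 1_{x=0}\big(-\gamma v_0\,dt+\sqrt{2\gamma T}\,dw\big),\tag{2.1}
$$

where $w$ is a standard Wiener process in $\mathbb R^n$. In addition, at the times of a Poisson process of rate $\kappa$, the momentum $p_0$ is multiplied by an independent Haar-distributed orthogonal matrix. The generator is $\mathcal L=\mathcal A+\mathcal B$, where

$$
\mathcal B=\gamma\sum_{i=1}^n\big(T\partial_{p_0^i}^2-v_0^i\partial_{p_0^i}\big)+\kappa(\mathcal M-I)
$$

and $\mathcal M$ averages over orthogonal transformations of $p_0$. The case $\kappa=0$ is the Langevin thermostat. For $\gamma=0$, the noise conserves energy and does not involve $T$.

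Call a solution *regular* if $\sup_{t\le\tau}(Z_x+|p_x|)=O((1+|x|)^\varepsilon)$ for all $\tau,\varepsilon>0$. The next lemma follows the method of [11].

**Lemma 2.1.** *If $X(0)$ has law $\mu$ and is independent of the noise, there is almost surely a unique regular solution. It is a stationary Markov process whose semigroup $P_t$ is strongly continuous on $L^2(\mu)$ and fixes tail-measurable functions. For every $\tau$, the process $(q(\tau-t),-p(\tau-t))$, $0\le t\le\tau$, has the same finite-dimensional distributions as $X$.*

**Proof.** Let $X^r$ be the dynamics in which the atoms outside $B_r$ are frozen. It does not explode, because $H_{B_r}$ is bounded below and its drift is bounded above. As a finite-dimensional Langevin dynamics, it preserves $\mu$ and has the stated reversal property. Indeed, both properties hold for the Hamiltonian flow and for the noise separately, and pass to their combination by Lie–Trotter splitting.

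The growth of $Z_x$ is bounded by the neighbouring speeds. By stationarity, $\sup_{t\le\tau}Z_x(X^r(t))$ and $\int_0^\tau|v^r_x|\,dt$ therefore have moments of all orders, bounded uniformly in $x,r$. By the Borel–Cantelli lemma, for each $\varepsilon>0$ they are almost surely at most $r^\varepsilon$ for all $|x|\le r+2$ and all large $r$.

Choose $\varepsilon$ so small that the forces and their Lipschitz constants between $X^r$ and $X^{r+1}$ are $O(r^{1/2})$. Let $\delta_j(t)$ be the largest difference between $X^r(t)$ and $X^{r+1}(t)$ over the atoms in $B_j$. The additive noise cancels in this difference, and the jumps preserve its norm. Hence

$$
\delta_{r+1}\le Cr^{1/2},\qquad \delta_j(t)\le Cr^{1/2}\int_0^t\delta_{j+1}(s)\,ds\quad(j\le r).
$$

Iteration gives $\delta_j\le Cr^{1/2}(C\tau r^{1/2})^{r+1-j}/(r+1-j)!$, which is summable in $r$. Thus $X^r$ converges coordinatewise, locally uniformly in time, to a solution with marginals $\mu$. The same moment bounds show that it is regular, and the same iteration gives uniqueness.

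The semigroups of $X^r$ converge strongly to $P_t$ and fix tail-measurable functions. This property, the Markov property and the reversal property pass to the limit. Strong continuity follows from stochastic continuity. ∎

An initial state $u_0\mu$ evolves into $u_t\mu$, where $u_t=P_t^*u_0$. In terms of the stationary process, $u_t(X(t))=\mathbf E[u_0(X(0))\mid X(t)]$.

## 3. Lie Brackets Generated by One Atom

Let $\mathcal R$ be the ring of test functions that do not depend on $p_0$. A vector field is *reduced* if it is a finite linear combination, with coefficients in $\mathcal R$, of coordinate fields other than the $\partial_{p_0^i}$.

The field $\mathcal A'=\mathcal A-\mathcal A_0$ describes the motion with the marked atom held fixed. Its bracket with a reduced field is reduced. Let $\mathfrak l$ be the smallest real linear space that contains the fields $\partial_{q_0^i}$ and is closed under brackets with them and with $\mathcal A'$. By the Jacobi identity, $\mathfrak l$ is a Lie algebra. Its elements are reduced and divergence-free.

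Anharmonicity enters through the next lemma, in which $\Gamma(\phi,\psi)=\nabla\phi\cdot\nabla\psi$ and $\partial_e=e\cdot\nabla$.

**Lemma 3.1.** *Let $\mathcal V$ be a real linear space of real-analytic functions on $\mathbb R^n$, closed under partial derivatives and under $\Gamma$. Suppose that it contains the first derivatives of an anharmonic function $F$. Then, for every subspace of finite codimension in $\mathcal V$, there is a point at which the gradients of its elements span $\mathbb R^n$.*

**Proof.** We first show that $\partial_e\mathcal V$ is infinite-dimensional for every $e\ne0$. Suppose it is not. The partial derivatives act on its complexification as commuting operators. For every joint eigenvalue $\zeta\in\mathbb C^n$, the functions $f_\zeta(r)=e^{\zeta\cdot r}$ and $f_{\bar\zeta}$ belong to the complexification of $\mathcal V$. With the bilinear dot product,

$$
\Gamma(f_\zeta,f_\eta)=(\zeta\cdot\eta)f_{\zeta+\eta}.
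$$

If $\zeta\cdot\zeta\ne0$, this generates all $f_{k\zeta}$, $k\ge1$. If $\zeta\cdot\zeta=0$ and $\zeta\ne0$, it generates all $f_{k\zeta+\bar\zeta}$, because $\zeta\cdot(k\zeta+\bar\zeta)=|\zeta|^2$. In either case, finite dimensionality of $\partial_e\mathcal V$ forces $\zeta\cdot e=0$.

Hence $\partial_e$ is nilpotent on $\partial_e\mathcal V$, and the elements of $\mathcal V$ are polynomials of bounded degree on lines parallel to $e$. Let the largest degree $\ell$ be attained by $\phi$ on some line. On that line, $|\nabla\phi|^2\in\mathcal V$ dominates $(\partial_e\phi)^2/|e|^2$. Thus $2\ell-2\le\ell$, so $\ell\le2$. This contradicts $\partial_eF\in\mathcal V$ and $\partial_e^4F\not\equiv0$.

Now define the rank of a subspace as the maximum, over all points, of the dimension of the span of its gradients. Choose a subspace $\mathcal V_0$ of finite codimension with the smallest rank $\varrho$, and suppose that $\varrho<n$. The subspace

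$$
\mathcal V_1=\{\phi\in\mathcal V_0:\ \partial_i\phi\in\mathcal V_0\text{ for all }i\}
$$

has finite codimension, so it also has rank $\varrho$. Take $\phi_1,\dots,\phi_\varrho\in\mathcal V_1$ with independent gradients on a ball. On this ball their gradients span $D(r)=\{\nabla\phi(r):\phi\in\mathcal V_0\}$.

Since $\partial_i\nabla\phi_k=\nabla\partial_i\phi_k\in D(r)$, the space $D(r)$ is constant on the ball. For a nonzero $e\perp D$, analyticity gives $\partial_e\mathcal V_0=0$. Then $\partial_e\mathcal V$ is finite-dimensional, a contradiction. ∎

**Lemma 3.2.** *For every coordinate field $\partial$ other than the $\partial_{p_0^i}$, there is a nonzero real-analytic test function $\Delta$ of the positions such that*

$$
\Delta\,\partial=\sum_kc_kY_k,\qquad c_k\in\mathcal R,\quad Y_k\in\mathfrak l,\tag{3.1}
$$

*where the sum is finite. If the potentials are polynomials, $\Delta$ can be chosen to be a polynomial.*

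**Proof.** Let $\mathfrak g$ be the set of reduced fields $Y$ such that $\Delta Y$ has the form of the right-hand side of (3.1) for some such $\Delta$. Products of such functions $\Delta$ are again of this kind. The Leibniz rule therefore shows that $\mathfrak g$ is an $\mathcal R$-module, closed under its own brackets and under brackets with $\mathcal A'$. For example,

$$
\Delta^2[\mathcal A',Y]=\Delta[\mathcal A',\Delta Y]-(\mathcal A'\Delta)\Delta Y .
$$

Moreover, $\Delta Y\in\mathfrak g$ implies $Y\in\mathfrak g$ for reduced $Y$.

Call $x$ *reached* if $\mathfrak g$ contains all $\partial_{q_x^i}$ and, when $x\ne0$, all $\partial_{p_x^i}$. The vertex $0$ is reached. Let $x$ be reached, and let $J$ be the set of its neighbours other than $0$. Since $G$ is connected, it suffices to show that every $y\in J$ is reached.

Removing from $[\partial_{q_x^i},\mathcal A']$ its components at $x$, we obtain

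$$
\sum_{y\in J}(\nabla\partial_iW_{xy})(q_y-q_x)\cdot\nabla_{p_y}\in\mathfrak g.\tag{3.2}
$$

Under (A1), put $J'=J$ and $r_y=q_y-q_x$. Under (A2), let $J'$ consist of $J$ and its neighbours other than $0$, and put $r_y=q_y$.

Consider tuples $\phi=(\phi_y)_{y\in J'}$ of real-analytic functions on $S$, polynomially bounded together with their derivatives, such that $\phi_y$ is affine for $y\notin J$. Define

$$
K_\phi=\sum_{y\in J'}m_y\nabla\phi_y(r_y)\cdot\nabla_{p_y},\qquad \mathcal K=\{\phi:K_\phi\in\mathfrak g\}.
$$

Then

$$
[K_\phi,\mathcal A']=\sum_{y\in J'}\Big(\nabla\phi_y\cdot\nabla_{q_y}-m_y\big(\nabla^2\phi_y\,\mathcal A'r_y\big)\cdot\nabla_{p_y}\Big).
$$

Since $K_\psi(\mathcal A'r_y)=\nabla\psi_y$, a second bracket gives

$$
[K_\psi,[K_\phi,\mathcal A']]=-K_{\Gamma(\phi,\psi)},
$$

with $\Gamma$ applied componentwise. Thus $\mathcal K$ is closed under $\Gamma$.

For $y\in J$, let $\mathcal K_y$ be the space of $y$-components of elements of $\mathcal K$. We check that it satisfies the hypotheses of Lemma 3.1.

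Under (A1), it contains the functions $\partial_iW_{xy}$ by (3.2). It is closed under derivatives because $[\partial_{q_x^i},K_\phi]=-K_{\partial_i\phi}$.

Under (A2), the field (3.2) is $K_\lambda$, where $\lambda_y(r)=b_yr^i$ with $b_y=k_{xy}/m_y\neq0$ for $y\in J$, and $\lambda_y=0$ otherwise. Hence $\mathcal K_y$ contains the linear functions. Being closed under $\Gamma$, it is closed under derivatives. Furthermore,

$$
[[K_\lambda,\mathcal A'],\mathcal A']=-\sum_{y\in J}b_y\nabla\partial_iU_y(q_y)\cdot\nabla_{p_y}+Y,
$$

where $Y$ is a constant field in the momenta of $J'$. Therefore $\partial_iU_y\in\mathcal K_y$.

Now order $J$ and choose points $r_y^*$ successively. Consider the tuples in $\mathcal K$ that vanish outside $J$ and satisfy $\nabla\phi_z(r_z^*)=0$ for all $z$ preceding $y$. They have finite codimension in $\mathcal K$, so their $y$-components have finite codimension in $\mathcal K_y$. By Lemma 3.1, there are $n$ such tuples whose $y$-components have independent gradients at some point $r_y^*$.

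Altogether we obtain $n\,\#J$ fields of $\mathfrak g$ in the momenta of $J$. Their coefficient matrix is block triangular and nonsingular at $r^*$, so its determinant is a nonzero analytic function of the positions. Cramer's rule gives $\partial_{p_y^i}\in\mathfrak g$ for $y\in J$. Finally, $\partial_{q_y^i}=m_y[\partial_{p_y^i},\mathcal A']\in\mathfrak g$.

For polynomial potentials, the same proof works with polynomial tuples and polynomial $\Delta$. ∎

## 4. Single-Momentum Conditioning and Gibbs States

This section involves neither the noise nor the reference state $\mu$.

**Theorem 4.1.** *Let the crystal satisfy the assumptions of Section 2. Let $\nu_t$, $0\le t\le\tau$, with $\tau>0$, be states with the following properties.*

1. *Every $\phi\in\mathcal C$ is $\nu_t$-integrable, and $\nu_t(\phi)$ is continuously differentiable in $t$ with derivative $\nu_t(\mathcal A\phi)$.*
2. *The finite-dimensional marginals of $\nu_t$ are absolutely continuous.*
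3. *Each $\nu_t$ is invariant under orthogonal transformations of $p_0$ alone. For $n=1$, this means invariance under $p_0\mapsto-p_0$.*

*Then $\nu_t$ is independent of $t$ and is a mixture of Gibbs states. More precisely, the spatial average $\theta$ of $|p_x|^2/(nm_x)$, along a fixed enumeration of $G$, exists and is positive almost surely. Conditionally on $\theta$, the state is Gibbs at temperature $\theta$.*

**Proof.** *Step 1: conditional moment equations.* Let $E=|p_0|^2/(2m_0)$, and let $p'$ denote the other momenta. In Steps 1 and 2, $\psi=\psi(q,p',E)$ is a test function that vanishes for $E$ below some positive number. For a reduced field $Y$, define

$$
\widehat Y=Y-(YH)\,\partial_E .
$$

The coefficients do not depend on $E$, and $\mathcal A_xH=0$ for each $x$. Hence

$$
[\widehat Y,\widehat Y_1]=\widehat{[Y,Y_1]},\qquad [\mathcal A',\widehat Y]=\widehat{[\mathcal A',Y]}.\tag{4.1}
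$$

We have $\mathcal A\psi=\mathcal A'\psi+\sum_iv_0^i\,\widehat\partial_{q_0^i}\psi$. Apply property 1 to $\psi$ and to $p_0^i\psi$. By property 3, terms odd in $p_0$ have zero mean, and $p_0^iv_0^j$ can be replaced by $2E\delta_{ij}/n$. This gives

$$
\frac{d}{dt}\nu_t(\psi)=\nu_t(\mathcal A'\psi),\qquad 
\nu_t\Big(\frac{2E}{n}\,\widehat\partial_{q_0^i}\psi-\psi\,\partial_{q_0^i}V\Big)=0 .
$$

Put $\rho_t(\psi)=\nu_t(E^{1-n/2}\psi)$. The second expression equals $\frac2n\rho_t\big(\widehat\partial_{q_0^i}(E^{n/2}\psi)\big)$. Since the class of functions $\psi$ is invariant under multiplication by powers of $E$, we obtain

$$
\frac{d}{dt}\rho_t(\psi)=\rho_t(\mathcal A'\psi),\qquad \rho_t(\widehat\partial_{q_0^i}\psi)=0.\tag{4.2}
$$

*Step 2: propagation of isotropy.* Consider the reduced fields $Y$ with $\rho_t(\widehat Y\psi)=0$ for all $t$ and $\psi$. By (4.1), they form a Lie algebra. It is also closed under brackets with $\mathcal A'$, because

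$$
\rho_t([\mathcal A',\widehat Y]\psi)=\frac{d}{dt}\rho_t(\widehat Y\psi)-\rho_t(\widehat Y\mathcal A'\psi)=0.
$$

By (4.2), it contains $\mathfrak l$.

Take (3.1) with $\partial=\partial_{p_x^i}$ and $x\ne0$. The fields $\widehat Y_k$ and $\Delta\widehat\partial$ are divergence-free in the variables $(q,p',E)$. Therefore

$$
\sum_k\widehat Y_k(c_k\psi)=\operatorname{div}(\psi\Delta\widehat\partial)=\Delta\,\widehat\partial\psi,
$$

and $\rho_t(\Delta\,\widehat\partial\psi)=0$. Replace $\psi$ by $\psi\Delta/(\Delta^2+\varepsilon)$ and let $\varepsilon\to0$. The zero set of $\Delta$ is null by property 2, so dominated convergence yields

$$
\rho_t\big((\partial_{p_x^i}-v_x^i\partial_E)\psi\big)=0.\tag{4.3}
$$

Fix a finite set $\Lambda\ni0$, and use its total kinetic energy $E_\Lambda$ as a coordinate in place of $E$. For $x\in\Lambda\setminus\{0\}$, the field in (4.3) becomes $\partial_{p_x^i}$. Condition on $q$, on $E_\Lambda$ and on the momenta outside $\Lambda$. By (4.3), the conditional measure of $p_{\Lambda\setminus\{0\}}$ under $\rho_t$ has zero distributional gradient on the open ellipsoid $\{E>0\}$.

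Since $E>0$ almost surely, its conditional density under $\nu_t$ is proportional to $E^{n/2-1}$. This is the marginal density of the uniform distribution on a sphere. Together with property 3, it shows that $(p_x/\sqrt{m_x})_{x\in\Lambda}$ is conditionally uniform on that sphere.

*Step 3: identification of the state.* Given $q$, the law of the sequence $(p_x^i/\sqrt{m_x})$ is thus invariant under orthogonal transformations of finitely many terms. By the Schoenberg–Freedman theorem [20, Theorem 1.31], an infinite sequence with this property consists of conditionally independent centred Gaussian variables with a common random variance. This variance is $\theta$. It is positive because $p_0\ne0$ almost surely.

Fix $x$ and $i$. Let $\theta_k$ be the average of $|p_y|^2/(nm_y)$ over the first $k$ atoms $y\neq x$. Take $\chi\in C_c^\infty(0,\infty)$ and a test function $\varphi(q)$, and apply property 1 to $p_x^i\varphi\,\chi(\theta_k)$. Its mean is zero at all times, and all terms odd in $p_x^i$ have zero mean. Hence

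$$
\nu_t\Big(\chi(\theta_k)\big(p_x^iv_x^i\,\partial_{q_x^i}\varphi-\varphi\,\partial_{q_x^i}V\big)\Big)=0.
$$

Letting $k\to\infty$ and conditioning on $(q,\theta)$ gives

$$
\nu_t\Big(\chi(\theta)\big(\theta\,\partial_{q_x^i}\varphi-\varphi\,\partial_{q_x^i}V\big)\Big)=0.
$$

Consequently, given $\theta$ and $q_{\Lambda^c}$, the law of $q_\Lambda$ multiplied by $e^{V_\Lambda/\theta}$ has zero distributional gradient. Together with the Gaussian law of the momenta, this is the Gibbs property at temperature $\theta$.

Finally, Gibbs states annihilate $\mathcal A\phi$ whenever $\phi$ is a compactly supported smooth function of finitely many atoms. By property 1, $\nu_t$ is independent of $t$. ∎

Anharmonicity cannot be dropped from this theorem. In a homogeneous pinned harmonic crystal on $\mathbb Z^d$, the even and odd parts of a configuration under $x\mapsto-x$ evolve independently. Giving them different temperatures produces a stationary Gaussian state with properties 1–3. In this state $p_x$ and $p_{-x}$ are correlated, so it is not a mixture of Gibbs states.

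## 5. Relative Entropy Dissipation and Mixing

We return to the noisy crystal and the tempered Gibbs state $\mu$. The following dissipation inequality requires no regularity of the density.

**Lemma 5.1.** *For $u_0\in L^2(\mu)$, $\psi\in\mathcal C$ and $\tau>0$,*

$$
\int_0^\tau\langle u_t,\mathcal B\psi\rangle^2dt\le\frac12\langle\psi,-\mathcal B\psi\rangle\big(\|u_0\|^2-\|u_\tau\|^2\big).\tag{5.1}
$$

**Proof.** For the stationary process and $s<t$, put

$$
M=\psi(X(t))-\psi(X(s))-\int_s^t(\mathcal A+\mathcal B)\psi(X(r))\,dr,
$$

$$
\widetilde M=\psi(X(s))-\psi(X(t))-\int_s^t(-\mathcal A+\mathcal B)\psi(X(r))\,dr .
$$

Itô's formula gives $\mathbf E[M\mid X(s)]=0$ and $\mathbf EM^2=2(t-s)\langle\psi,-\mathcal B\psi\rangle$. By the reversal property in Lemma 2.1, $\mathbf E[\widetilde M\mid X(t)]=0$ and $\mathbf E\widetilde M^2=\mathbf EM^2$.

Multiply $M+\widetilde M=-2\int_s^t\mathcal B\psi(X(r))\,dr$ by $u_s(X(s))$ and take expectations:

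$$
-2\int_s^t\langle u_r,\mathcal B\psi\rangle\,dr=\mathbf E\big[\big(u_s(X(s))-u_t(X(t))\big)\widetilde M\big].
$$

The first factor on the right has second moment $\|u_s\|^2-\|u_t\|^2$. Therefore

$$
\frac1{t-s}\Big(\int_s^t\langle u_r,\mathcal B\psi\rangle\,dr\Big)^2\le\frac12\langle\psi,-\mathcal B\psi\rangle\big(\|u_s\|^2-\|u_t\|^2\big).
$$

Sum over a partition of $[0,\tau]$ and let its mesh tend to zero. ∎

The next lemma is the BKL principle for the crystal.

**Lemma 5.2.** *If $u_0\in L^1(\mu)$ and $u_0(X(0))=u_\tau(X(\tau))$ almost surely for some $\tau>0$, then $u_0=\Pi u_0$.*

**Proof.** Let $a=\Phi(u_0)$, where $\Phi$ is bounded, positive, strictly increasing and normalised so that $\mu(a)=1$. Put $a_t=P_t^*a$. Since $a(X(0))$ is a function of $X(\tau)$, we have $\|a_\tau\|=\|a\|$.

By (5.1) and continuity, $\langle a_t,\mathcal B\psi\rangle=0$ for all $\psi\in\mathcal C$ and $t\le\tau$. Hence the states $\nu_t=a_t\mu$ have properties 1 and 2 of Theorem 4.1.

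Consider the polynomials in $p_0$ of degree at most $k$ that are annihilated by $\mathcal M$. The operator $\mathcal B$ preserves this finite-dimensional space and is negative definite on it, hence invertible. Thus $a_t$ is orthogonal to the product of any such polynomial with any element of $\mathcal R$. These products span a dense subspace of $\ker\mathcal M$. So $a_t=\mathcal Ma_t$, which is property 3.

Theorem 4.1 now applies, and $\theta=T$ almost surely by the law of large numbers for $\mu$. Therefore $a\mu$ and $\mu$ have the same conditional distributions in every finite $\Lambda$. This means that $a$ is almost surely a function of the atoms outside $\Lambda$, for every $\Lambda$. Hence $a$ and $u_0$ are tail-measurable up to null sets. ∎

For an initial state $u_0\mu$, let $\mathcal F(t)=\mu(u_t\ln u_t)$ be the relative entropy with respect to $\mu$.

**Theorem 5.3.** *Let the crystal satisfy the assumptions of Section 2, let $\mu$ be a tempered Gibbs state at temperature $T$, and let $\gamma+\kappa>0$.*

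*(a) If $\mathcal F(0)<\infty$, then $\mathcal F(t)<\mathcal F(s)$ for $0\le s<t$, unless $u_s\mu$ is already a Gibbs state.*

*(b) For all $\phi,\psi\in L^2(\mu)$,*

$$
\lim_{t\to\infty}\mathbf E[\psi(X(0))\,\phi(X(t))]=\langle\Pi\psi,\Pi\phi\rangle .
$$

*In particular, the dynamics is mixing if and only if $\mu$ is a pure phase. Every initial state $u_0\mu$ converges to the Gibbs state $(\Pi u_0)\mu$ on all bounded measurable observables.*

*(c) If $\phi\in L^2(\mu)$ and $\Pi\phi=0$, the stationary process $\phi(X(t))$ has an absolutely continuous spectral measure.*

**Proof.** By the conditional Jensen inequality, $\mathcal F(t)\le\mathcal F(s)$. Equality forces $u_s(X(s))=u_t(X(t))$ almost surely. In that case $u_s$ is tail-measurable by Lemma 5.2, and $u_s\mu$ is Gibbs. This proves (a).

The operator $Q=I-P_1P_1^*$ is nonnegative, and $\langle u,Qu\rangle=\|u\|^2-\|P_1^*u\|^2$. By Lemmas 2.1 and 5.2, its kernel is the range of $\Pi$. Consequently, the range of $Q^{1/2}$ is dense in $\ker\Pi$. For $u_0\in L^2(\mu)$,

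$$
\|Q^{1/2}u_t\|^2=\|u_t\|^2-\|u_{t+1}\|^2 .
$$

Since $\|u_t\|$ is nonincreasing, this quantity tends to zero, and its integral over $t\ge0$ is at most $\|u_0\|^2$.

It follows that $\langle\phi,u_t\rangle\to0$ for $\phi$ in the range of $Q^{1/2}$, and by density for all $\phi\in\ker\Pi$. Since $P_t$ fixes the range of $\Pi$, taking $u_0=\psi$ gives the limit in (b). The assertion for $u_0\in L^1(\mu)$ follows by approximation, because $P_t^*$ is an $L^1$-contraction.

For $\phi$ in the range of $Q^{1/2}$, the integral bound shows that the autocorrelation $\langle\phi,P_t^*\phi\rangle$ is square integrable. Its spectral measure therefore has a density. Spectral measures depend continuously on $\phi\in L^2(\mu)$ in total variation, which proves (c). ∎

## 6. Convergence of Local Relative Entropies

In this section and the next, $\kappa=0$ and $\gamma>0$. We write $X_\Lambda$ for the coordinates of the atoms in a finite set $\Lambda$.

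**Lemma 6.1.** *For $\mu$-almost every initial configuration, the law of $X_\Lambda(1)$ is absolutely continuous.*

**Proof.** *Step 1: the linearised equation.* Linearise (2.1) along a regular solution on $[0,1]$. The coefficient matrix couples only neighbouring atoms, and its entries in the rows of $x$ are $O((1+|x|)^{1/2})$.

In the Peano–Baker series for the propagator $\Psi(t,s)$, the $k$th term therefore has row sums at most $C^k(1+|x|+k)^{k/2}/k!$. The series converges, and the same bound gives uniqueness among solutions of polynomial growth in $x$. The linear response of $X_\Lambda(1)$ to a Cameron–Martin shift $h$ of $w$ is

$$
\mathcal Dh=\sqrt{2\gamma T}\int_0^1\Psi(1,t)_{\Lambda,p_0}\,\dot h(t)\,dt .
$$

*Step 2: $\mathcal D$ is almost surely surjective.* Let a covector $\xi$ supported in $\Lambda$ annihilate the range of $\mathcal D$. Then $\xi(t)=\xi\Psi(1,t)$ solves the adjoint equation, and its $p_0$-components vanish identically. By that equation, so do its $q_0$-components.

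For a reduced field $Y$, let $g_Y(t)$ be the pairing of $\xi(t)$ with $Y(X(t))$. This function is continuously differentiable, since $Y$ does not depend on $p_0$. Its derivative is the pairing of $\xi(t)$ with the bracket of the drift and $Y$. Discarding the $p_0$-components of this bracket, we obtain

$$
\dot g_Y=g_{[\mathcal A',Y]}+\sum_iv_0^i\,g_{[\partial_{q_0^i},Y]} .
$$

The dyadic quadratic variation of the right-hand side is

$$
\frac{2\gamma T}{m_0^2}\int_0^1\sum_ig_{[\partial_{q_0^i},Y]}^2\,dt .
$$

This holds for every path $w$ with the standard dyadic quadratic covariation, so the exceptional set does not depend on $\xi$. Thus $g_Y\equiv0$ implies first $g_{[\partial_{q_0^i},Y]}\equiv0$ and then $g_{[\mathcal A',Y]}\equiv0$.

By induction, $g_Y\equiv0$ for all $Y\in\mathfrak l$. Since $X(1)$ has law $\mu$, the functions $\Delta$ chosen in Lemma 3.2 are almost surely nonzero at $X(1)$. Hence $\xi=0$.

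*Step 3: absolute continuity.* Fix an initial configuration for which Steps 1 and 2 hold for almost every $w$. Let $(h_j)$ be an orthonormal basis of the Cameron–Martin space. Almost surely, the matrix $(\mathcal Dh_j)_{j\in I}$ is nonsingular for some index set $I$ with $2n\,\#\Lambda$ elements.

Fix $I$ and write $w=w^\perp+\sum_{j\in I}z_jh_j$, where $z$ is standard Gaussian and independent of $w^\perp$. For almost every $w^\perp$, almost every $z$ belongs to one of the sets

$$
O_k=\Big\{z:\ \text{a regular solution exists and }\sup_{t\le1}(Z_x+|p_x|)\le k(1+|x|)^\varepsilon\text{ for all }x\Big\}.
$$

Here $\varepsilon$ is fixed and small enough to give the coefficient bound of Step 1.

For $z,z'\in O_k$, the difference of the two solutions solves the linear equation of Step 1, with the Hessians averaged along the segment between the solutions. On the torus we use their lifts to $\mathbb R^n$. The series bound shows that each coordinate is Lipschitz in $z$ on $O_k$, uniformly in time.

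The averaged Hessians therefore converge as $z'\to z$ within $O_k$. By dominated convergence in the series, $z\mapsto X_\Lambda(1)$ is differentiable relative to $O_k$, with derivative $(\mathcal Dh_j)_{j\in I}$.

A Lipschitz extension of this map has the same derivative at almost every point of $O_k$. By the area formula, the preimage of a Lebesgue null set meets the nonsingular part of $O_k$ in a null set. A union over the countably many $k$ and $I$ completes the proof. ∎

Let $u_{t,\Lambda}$ be the density of the $\Lambda$-marginal of $u_t\mu$ with respect to the marginal $\mu_\Lambda$. The local relative entropy is $\mathcal F_\Lambda(t)=\mu_\Lambda(u_{t,\Lambda}\ln u_{t,\Lambda})$.

**Theorem 6.2.** *Let the crystal satisfy the assumptions of Section 2, let $\mu$ be a tempered pure phase, and let $\kappa=0<\gamma$. For every initial state $u_0\mu$ and every finite $\Lambda$, the $\Lambda$-marginal converges to $\mu_\Lambda$ in total variation. If $\mathcal F(0)<\infty$, then $\mathcal F_\Lambda(t)\to0$.*

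**Proof.** The measure $\mu_\Lambda$ has a positive Lebesgue density. By Lemma 6.1, there is a kernel $k\ge0$ such that

$$
u_{t+1,\Lambda}(y)=\int k(z,y)\,u_t(z)\,\mu(dz),\qquad \int k(z,y)\,\mu(dz)=1
$$

for almost every $y$.

If $u_0$ is bounded, Theorem 5.3(b) gives $u_t\to1$ in the weak-star topology of $L^\infty(\mu)$. Thus $u_{t,\Lambda}\to1$ pointwise and boundedly, and both assertions follow.

In general, write $u_0=(1-\delta)b+\delta c$, where $b$ and $c$ are the normalised restrictions of $u_0$ to $\{u_0\le R\}$ and $\{u_0>R\}$. The second part contributes at most $2\delta$ to the $L^1$-distance. By convexity and Jensen's inequality, its contribution to $\mathcal F_\Lambda(t)$ is at most

$$
\delta\,\mu(c\ln c)=\mu\big(u_0\ln u_0\,\mathbf 1_{u_0>R}\big)-\delta\ln\delta .
$$

Let $t\to\infty$ and then $R\to\infty$. ∎

As in [1], $\mathcal F_\Lambda$ is the sum of a position entropy and a conditional momentum entropy. Both are nonnegative, so both tend to zero.

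## 7. Power-Law Relaxation of the Equilibrium Identities

The Gibbs state satisfies $\mu(T\partial\psi-\psi\,\partial H)=0$ for every coordinate field $\partial$ and every $\psi\in\mathcal C$. These are the classical Kubo–Martin–Schwinger identities [21]. They are restored at a polynomial rate, with no assumption on the decay of spatial correlations.

**Theorem 7.1.** *Let the crystal satisfy the assumptions of Section 2, let $\mu$ be a tempered Gibbs state, and let $\kappa=0<\gamma$. Suppose that the potentials are polynomials or that $S=\mathbb T^n$. For every coordinate field $\partial$ and every $\psi\in\mathcal C$, there are $C,\alpha>0$ such that*

$$
\frac1\tau\int_0^\tau\langle u_t,\,T\partial\psi-\psi\,\partial H\rangle^2dt\le C\,\|u_0\|^2\,\tau^{-\alpha}
$$

*for all $u_0\in L^2(\mu)$ and $\tau\ge1$.*

For example, $\partial=\partial_{p_x^i}$ and $\psi=p_x^i$ give the deviation of the kinetic temperature at $x$ from $T$.

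**Proof.** Consider families $\phi_\varepsilon$, $0<\varepsilon\le1$, of test functions of a fixed finite set of atoms. Call such a family *moderate* if each derivative, including that of order zero, is bounded by a polynomial times a power of $\varepsilon^{-1}$. Call a moderate family *decaying* if

$$
\frac1\tau\int_0^\tau\langle u_t,\phi_\varepsilon\rangle^2dt\le C\varepsilon^{-N}\tau^{-\alpha}\|u_0\|^2
$$

for some $C,N,\alpha>0$ and all $u_0$, $\varepsilon$ and $\tau\ge1$.

*Step 1: two sources of decay.* Suppose that $\phi$ has zero Gaussian mean over $p_0$. Expand $\phi$ in Hermite polynomials of $p_0$, on which $-\mathcal B$ has eigenvalues at least $\gamma/m_0$. Then (5.1) and approximation give

$$
\int_0^\infty\langle u_t,\phi\rangle^2dt\le\frac{m_0}{2\gamma}\|\phi\|^2\|u_0\|^2 .
$$

So every moderate family with zero mean over $p_0$ is decaying. This includes $\mathcal B\phi_\varepsilon$ for every moderate $\phi_\varepsilon$.

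Next, if $\phi_\varepsilon$ is decaying, so is $\mathcal A\phi_\varepsilon$. Indeed, $g(t)=\langle u_t,\phi_\varepsilon\rangle$ satisfies $\dot g=\langle u_t,\mathcal L\phi_\varepsilon\rangle$ and $|\ddot g|\le\|\mathcal L^2\phi_\varepsilon\|\,\|u_0\|$. In $L^2(0,\tau)$, uniformly for $\tau\ge1$,

$$
\|\dot g\|_2^2\le C\big(\|g\|_2\|\ddot g\|_2+\|g\|_2^2\big).
$$

Hence $\mathcal L\phi_\varepsilon$ is decaying, with exponent $\alpha/2$, and so is $\mathcal A\phi_\varepsilon=\mathcal L\phi_\varepsilon-\mathcal B\phi_\varepsilon$.

*Step 2: brackets.* Let $Y$ be a finite combination of coordinate fields with coefficients in $\mathcal C$. Its formal adjoint in $L^2(\mu)$ is

$$
Y^\dagger\psi=-Y\psi+(YH/T-\operatorname{div}Y)\psi .
$$

Call $Y$ *good* if $Y^\dagger$ maps moderate families to decaying ones. We have

$$
(cY)^\dagger\psi=Y^\dagger(c\psi),\qquad [Y,Y_1]^\dagger=Y_1^\dagger Y^\dagger-Y^\dagger Y_1^\dagger,\qquad [Y,\mathcal A]^\dagger=Y^\dagger\mathcal A-\mathcal AY^\dagger.\tag{7.1}
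$$

By Step 1, the good fields form a $\mathcal C$-module, closed under its own brackets and under brackets with $\mathcal A$. It contains $\partial_{p_0^i}$, hence also $\partial_{q_0^i}=m_0[\partial_{p_0^i},\mathcal A]$ and $\mathcal A_0$. It is therefore closed under brackets with $\mathcal A'$ and contains $\mathfrak l$. Thus the field $\Delta\partial$ in (3.1) is good.

*Step 3: removal of $\Delta$.* We claim that $\mu(|\Delta|\le s)\le Cs^a$ for some $a>0$. Let $\Delta$ depend on $q_\Lambda$.

On the torus, the density of $q_\Lambda$ is bounded. The claim then follows from the corresponding estimate for Lebesgue measure, which holds for every nonzero analytic function by Weierstrass preparation and compactness.

In the polynomial case, the positions in $\Lambda$ and at its neighbours are bounded by $R\ge1$ outside an event of probability $C/R$. Around each point of this bounded region, $V_\Lambda$ varies by at most $1$ on a ball whose radius is an inverse polynomial in $R$. The conditional density of $q_\Lambda$ there is thus at most $CR^N$. The part of the region where $|\Delta|\le s$ has Lebesgue measure at most $CR^Ns^{1/\deg\Delta}$, the case of constant $\Delta$ being trivial. Choosing $R$ to be a small negative power of $s$ proves the claim.

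Let $\partial$ be a momentum field at $x\ne0$; the case $x=0$ is covered by Step 1. Applying $(\Delta\partial)^\dagger$ to the moderate family $\psi\Delta/(\Delta^2+\varepsilon)$ shows that

$$
\frac{\Delta^2}{\Delta^2+\varepsilon}\,\partial^\dagger\psi
$$

is decaying. Since $\varepsilon/(\Delta^2+\varepsilon)\le\varepsilon^{1/2}+\mathbf 1_{|\Delta|\le\varepsilon^{1/4}}$, the claim and Hölder's inequality bound its $L^2$-distance from $\partial^\dagger\psi$ by $C\varepsilon^{b}$ for some $b>0$.

Choosing $\varepsilon$ to be a small negative power of $\tau$ shows that the constant family $\partial^\dagger\psi=-(T\partial\psi-\psi\,\partial H)/T$ is decaying. This proves the theorem for momentum fields. For $\partial_{q_x^i}=m_x[\partial_{p_x^i},\mathcal A]$, it follows from the last identity in (7.1) and Step 1. ∎

## 8. Conclusion

For the infinite anharmonic crystals of Section 2, we have shown that the isotropy of one momentum over a time interval propagates through the whole crystal and forces a mixture of Gibbs states. This extends the BKL principle of [1] from finitely many thermostatted momenta to one noisy atom among infinitely many, and makes every tempered pure phase mixing. For the Langevin thermostat, we have also obtained convergence of the local entropies and, for polynomial or periodic potentials, a power-law bound on the local equilibrium identities.

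We do not claim that the global entropy $\mathcal F(t)$ tends to zero, since a disturbance may travel to infinity. The convergence results do not cover initial states singular to $\mu$, such as a crystal prepared at another temperature, and they do not decide the ergodicity of the crystal without noise.
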